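# Merging Stabilization and Safety for Time-Delay Systems via a Razumikhin-type Clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when a stabilizing controller for a time-delay system can be made safe without losing continuity or time invariance. We consider control-affine systems with known state delays and a convex input set. Initial histories take values in a compact neighborhood retract with the origin in its interior, and safety is required with uniform clearance. We prove that a locally Lipschitz, time-invariant controller with some finite memory achieves safe stabilization if and only if two separate problems are solvable: stabilization with the unsafe set ignored, and safe open-loop planning that is continuous in the initial history. The two solutions need not be compatible. They are merged through the weighted supremum of Razumikhin-type barrier functions, which turns out to be a clock. With unconstrained inputs, we obtain purely topological criteria for triangular systems with linear growth and for systems with identity input matrix. A three-dimensional example can be safely stabilized although it has no compatible pair of Razumikhin-type Lyapunov and barrier functions.

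## I. Introduction

A safety-critical system must reach its target while avoiding an unsafe set. A common design encodes the first objective by a control Lyapunov function and the second by a control barrier function, and then merges the two [1]. For delay-free systems, there are converse theorems for such certificates [2], a strictly compatible pair is equivalent to a single function [3], and the admissible monotone combinations of a given pair have been characterized [4]. These designs face a topological limit. By Wilson's theorem [5], the domain of attraction of an equilibrium of a vector field is diffeomorphic to Euclidean space. In particular, a bounded obstacle cannot be avoided from all initial states [6], [7]. For dynamic feedback, contractibility of the state space remains necessary [8].

For time-delay systems, Ren [9] introduced Razumikhin-type control barrier functions and proposed adding them to control Lyapunov-Razumikhin functions. Later work uses sliding surfaces [10] and barrier functionals [11]. These works concern sufficient conditions. The controller of [9] is continuous and time-invariant, but it reads the state history through an exponentially weighted supremum. Its closed loop is therefore not a vector field, and Wilson's theorem does not apply. This raises a question that, to our knowledge, has not been asked. For which initial sets and unsafe sets can a continuous, time-invariant function of the history achieve both objectives, and do Razumikhin-type functions detect all such cases?

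In this letter, we answer this question for locally Lipschitz controllers with finite memory. First, we observe that the weighted supremum of [9], applied to a suitable negative function, is a clock that starts after the state leaves the initial set. Second, we use this clock to prove a separation theorem on compact initial sets: safe stabilization is equivalent to stabilization without the unsafe set together with continuous safe planning. The system may be underactuated, its inputs may be constrained, and its delays may be unmatched. Third, we turn the criterion into topology for two classes with unconstrained inputs. For systems with identity input matrix, one controller handles all histories in the free space exactly when that space is contractible. Finally, we show that compatible Razumikhin-type functions remain subject to Wilson's theorem, so they miss some solvable problems.

Several ideas come from earlier work. Coron [12] turned families of open-loop inputs into time-varying feedback, and Prieur [13] united two controllers using hysteresis. Farber [14] related continuous motion planning to contractibility. The obstruction arguments follow [5]–[7]. What is new here is the sufficiency: the controller has no time variable, internal state or switching, and it works from every continuous history in the initial set.

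Section II states the problem and Section III gives the results. Examples and conclusions follow in Sections IV and V. The proofs are in the Appendix.

## II. Preliminaries

The Euclidean norm is $\|\cdot\|$, and $\mathbf B(r)$ is the closed ball of radius $r$ about the origin. For $\mathbb A\subset\mathbb R^n$, $\mathcal C_h(\mathbb A)$ is the set of continuous maps $[-h,0]\to\mathbb A$, and $\mathcal C_h:=\mathcal C_h(\mathbb R^n)$. We write $\|\phi\|_h:=\max_{\theta\in[-h,0]}\|\phi(\theta)\|$ and $x_t(\theta):=x(t+\theta)$. A functional on $\mathcal C_h$ acts on longer histories by restriction. The class $\mathcal{KL}$ has its usual meaning, and $\operatorname{sat}(v):=\min\{1,\max\{0,v\}\}$. A map is *null-homotopic* if it is homotopic to a constant.

### A. Time-Delay Control Systems

Consider the system
$$\dot x(t)=f(x_t)+g(x_t)u,\qquad u\in\mathbb U. \tag{1}$$
The known functionals $f:\mathcal C_\Delta\to\mathbb R^n$ and $g:\mathcal C_\Delta\to\mathbb R^{n\times m}$, with $\Delta>0$, are Lipschitz on bounded sets, and $f(0)=0$. The set $\mathbb U\subset\mathbb R^m$ is convex and contains $0$.

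The *free space* is an open set $\mathbb F\subset\mathbb R^n$ containing the origin. For the unsafe set $\mathbb D$ of [9], it is $\mathbb R^n\setminus\overline{\mathbb D}$. Except in Theorem 3, the initial set satisfies the following assumption.

**Assumption 1.** The set $\mathbb X_0\subset\mathbb F$ is compact, has the origin in its interior, and is a retract of one of its open neighborhoods.

The retract condition holds for compact convex sets, polyhedra and smoothly bounded domains.

A *controller with horizon* $H\ge\Delta$ is a map $k:\mathcal C_H\to\mathbb U$ that is locally Lipschitz, is bounded on bounded sets, and satisfies $k(0)=0$. Under $u=k(x_t)$, solutions are unique, depend continuously on the initial history, and continue as long as they remain bounded [15, Ch. 2].

**Definition 1.** A controller *stabilizes* (1) *from* $\mathbb X_0$ if there is $\beta\in\mathcal{KL}$ such that $\|x(t)\|\le\beta(\|\xi\|_H,t)$ for all $t\ge0$ and all initial histories $\xi\in\mathcal C_H(\mathbb X_0)$. It does so *safely* if, in addition, all these solutions remain in one compact subset of $\mathbb F$.

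This is the semi-global objective of [9], with continuous histories and uniform clearance. The horizon may exceed the delay of the plant.

### B. Razumikhin-type Control Functions

The Lyapunov and barrier conditions of [9] have the same form. For a $C^1$ function $Z$, constants $\gamma>\eta\ge0$ and $\mu\ge0$, and $x=\phi(0)$, they ask for an input such that
$$\nabla Z(x)^\top\big(f(\phi)+g(\phi)u\big)<-\gamma Z(x)+\eta\sup_{\theta\in[-\Delta,0]}e^{\mu\theta}Z(\phi(\theta)). \tag{2}$$

**Definition 2.** A pair $(V,B)$ of $C^1$ functions on $\mathbb R^n$ is a *Razumikhin certificate* if

(i) $V$ is positive definite and proper, and $\mathbb X_0\subset\mathbb S:=\{B\le0\}\subset\mathbb F$;

(ii) for each nonzero $\phi\in\mathcal C_\Delta(\mathbb S)$, one input $u\in\mathbb U$ satisfies (2) for $Z=V$, and also for $Z=B$ when $B(\phi(0))=0$.

The constants may differ for $V$ and $B$. A single merged function $W$ that is positive definite and proper is covered by $(V,B)=(W,W-c)$. The merged function in [9] changes sign, but (2) allows such a function to increase where it is negative. We therefore require positive definiteness.

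## III. Main Results

We first introduce the clock and use it to merge a stabilizer with a planner. We then derive topological criteria and compare them with Razumikhin certificates.

### A. Razumikhin-type Clock

**Definition 3.** Given a nonempty compact set $\mathbb A$ and $\rho,H>0$, let
$$b(x):=(H+1)\operatorname{sat}\big(1-\operatorname{dist}(x,\mathbb A)/\rho\big).$$
The *Razumikhin-type clock* of $(\mathbb A,\rho,H)$ is
$$s(\phi):=\max_{\theta\in[-H,0]}\{-\theta-b(\phi(\theta))\}. \tag{3}$$

For $\mu>0$ and the negative function $B=-e^{\mu b}$,
$$\sup_{\theta\in[-H,0]}e^{\mu\theta}B(\phi(\theta))=-e^{-\mu s(\phi)}.$$
Thus the clock is the last term of (2) on a logarithmic scale. Informally, each visited state $x$ sets an alarm that rings after time $b(x)$, and $s$ is the time since the earliest alarm.

**Lemma 1.** The clock is Lipschitz and equals $-1$ on $\mathcal C_H(\mathbb A)$. Let $x:[-H,t_1]\to\mathbb R^n$ be continuous, with $0\le t_1\le H$ and $x_0\in\mathcal C_H(\mathbb A)$, and write $s(t):=s(x_t)$. For $0\le t\le t'\le t_1$:

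(i) $s(t)\ge-1$, and if $s(t)>-1$, then $s(t')\ge s(t)+t'-t$;

(ii) if $s(t)\ge0$, then $s(t')=s(t)+t'-t$;

(iii) if $s(t)<0$, then $\operatorname{dist}(x(t),\mathbb A)<\rho$.

Hence the clock reaches zero before the state can leave the closed $\rho$-neighborhood of $\mathbb A$. It then runs at unit rate until time $H$, even if the state returns to $\mathbb A$. The proof is in Appendix A.

### B. Merging Stabilization and Safety

**Definition 4.** A *safe planner* is a bounded continuous map $P:\mathcal C_\Delta(\mathbb X_0)\times[0,\infty)\to\mathbb U$, with $P(0,\cdot)=0$, that has the following property. The solutions of (1) with initial history $\xi$ and input $u(t)=P(\xi,t)$ remain in one compact subset of $\mathbb F$ and converge to the origin uniformly in $\xi$.

A planner is an open-loop object. Two plans may pass through the same history and then continue differently, and no stability is required.

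**Theorem 1.** Under Assumption 1, some controller safely stabilizes (1) from $\mathbb X_0$ if and only if both of the following hold:

(i) some controller $k_0$ stabilizes (1) from $\mathbb X_0$, with no regard to safety;

(ii) a safe planner exists.

In that case, the safe controller can be chosen as
$$k(\phi)=(1-\chi(\phi))\,k_0(\phi)+\chi(\phi)\,\pi(\phi), \tag{4}$$
$$\chi(\phi)=\operatorname{sat}\big(s(\phi)+1\big)\,\operatorname{sat}\Big(\frac{T+\nu-s(\phi)}{\nu}\Big)\,\operatorname{sat}\Big(\frac{\|\phi\|_{T+h}}{\delta}-1\Big). \tag{5}$$
Here $h$ is the horizon of $k_0$, $s$ is the clock of $(\mathbb X_0,\rho,H)$, $\pi$ is bounded and locally Lipschitz, and $T,\nu,\delta,\rho,H$ are suitable positive constants. The controller $k$ equals $k_0$ on $\mathcal C_H(\mathbb X_0)$. Along every solution starting there, it also equals $k_0$ for all $t\ge H$.

The proof is in Appendix B. The functional $\pi$ looks back by the time shown on the clock, reads the history found there, and approximately plays the plan for that history. The last factor in (5) prevents false restarts when old alarms leave the window.

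No relation between $k_0$ and the planner is needed, and $k_0$ may drive the state straight into the unsafe set. Condition (i) holds, for example, when a control Lyapunov-Razumikhin function yields a controller in the sense of Section II. Condition (ii) can be met by any safe time-varying or dynamic design whose inputs satisfy Definition 4. Given (i), Theorem 1 replaces such a design by a static, time-invariant function of the history.

### C. Topological Criteria

Suppose that (1) is safely stabilized from $\mathbb X_0$. The solutions with constant initial histories carry $\mathbb X_0$ continuously, inside $\mathbb F$, into a small ball. Therefore
$$\text{the inclusion }\mathbb X_0\hookrightarrow\mathbb F\text{ is null-homotopic.} \tag{6}$$
This classical argument uses only continuous dependence and uniform convergence. A sphere enclosing a nonempty bounded unsafe set violates (6). For such a set, the conclusion of [9, Theorem 3], which covers all histories outside the unsafe set, cannot hold for a well-posed closed loop. The delay-free counterpart of this observation is in [7].

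Theorem 1 gives a converse. Consider $x=(z_1,\dots,z_N)$ with $z_i\in\mathbb R^m$, $\mathbb U=\mathbb R^m$, and
$$\dot z_i=z_{i+1}+f_i(x_t),\quad i=1,\dots,N,\qquad z_{N+1}:=u. \tag{7}$$
Each $f_i$ is Lipschitz on bounded sets and satisfies $\|f_i(\phi)\|\le L_0\sum_{l\le i}\|\phi^l\|_\Delta$ for a constant $L_0$, where $\phi^l$ is the $l$th block of $\phi$. Delays may enter every equation.

**Theorem 2.** Consider (7) with $\mathbb F=\mathbb F_1\times\mathbb R^{m(N-1)}$, under Assumption 1. Some controller safely stabilizes (7) from $\mathbb X_0$ if and only if the map $\mathbb X_0\to\mathbb F_1$, $x\mapsto z_1$, is null-homotopic.

The proof is in Appendix C. For $N=1$, the criterion is exactly (6).

In Theorems 1 and 2, the horizon depends on $\mathbb X_0$ and may be long. We now take the whole free space as the initial set and allow the horizon $H=\Delta$, as in [9]. An initial history can then set any given clock to a false value. We overcome this with an infinite sequence of clocks.

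**Theorem 3.** Let $g\equiv I$ and $\mathbb U=\mathbb R^n$, and fix any $H\ge\Delta$. The following are equivalent.

(i) There is a locally Lipschitz map $k:\mathcal C_H(\mathbb F)\to\mathbb R^n$ under which both requirements of Definition 1 hold for every compact set $\mathbb X_0\subset\mathbb F$.

(ii) $\mathbb F$ is contractible.

The proof is in Appendix D. The map constructed there is bounded on histories in each compact subset of $\mathbb F$, but it may be unbounded near $\partial\mathbb F$.

### D. The Range of Razumikhin Certificates

Wilson's theorem [5] states that the domain of attraction of an asymptotically stable equilibrium of a locally Lipschitz vector field on an open subset of $\mathbb R^n$ is diffeomorphic to $\mathbb R^n$. Controllers with memory escape this theorem, but Razumikhin certificates do not.

**Theorem 4.** Under Assumption 1, if (1) has a Razumikhin certificate, then $\mathbb X_0$ lies in an open subset of $\mathbb F$ that is diffeomorphic to $\mathbb R^n$.

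The proof is in Appendix E. The next section shows that this condition is strictly stronger than (6).

## IV. Examples

**Example 1 (a linked initial set).** Consider $\dot x(t)=x(t-\Delta)+u$ in $\mathbb R^3$. Let $\Gamma_1\cup\Gamma_2$ be the Whitehead link, with $0\in\Gamma_1$. Its components are unknotted and have linking number zero, yet no embedded sphere separates them [16]. Let $\mathbb X_0$ and $\overline{\mathbb D}$ be disjoint closed tubes around $\Gamma_1$ and $\Gamma_2$.

The fundamental group of $\mathbb F$ is $\mathbb Z$, and the class of a loop is its linking number with $\Gamma_2$. Hence (6) holds, and Theorem 2 gives a safe stabilizing controller.

If a Razumikhin certificate existed, Theorem 4 would give a smooth ball in $\mathbb F$ with $\Gamma_1$ in its interior. Its boundary would separate the link. So no certificate exists. The controller succeeds because solutions with different histories may cross, which lets the initial set pass through itself.

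**Example 2 (free spaces that are not Euclidean).** The Whitehead manifold [17] is a contractible open subset of $\mathbb R^3$ that is not homeomorphic to $\mathbb R^3$. The interior of Mazur's manifold [18] is a bounded example in $\mathbb R^4$ with smooth boundary. Take either as $\mathbb F$ for $\dot x=u$. By Wilson's theorem, no locally Lipschitz feedback $u=k(x)$ stabilizes the origin safely from all of $\mathbb F$. By Theorem 3, an arbitrarily short memory suffices.

## V. Conclusion

Under Assumption 1, safe stabilization by locally Lipschitz feedback with finite memory separates exactly into stabilization and continuous safe planning. A Razumikhin-type supremum merges the two, even in cases with no Razumikhin certificate. The results assume known dynamics and are not closed-form designs, since they start from a planner or a homotopy. The shortest possible horizon in Theorem 1 remains open.

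## Appendix

### A. Technical Lemmas

*Proof of Lemma 1.* The clock is Lipschitz because $b$ is. On $\mathcal C_H(\mathbb A)$, the maximum in (3) is attained at $\theta=-H$ and equals $-1$.

For $0\le t\le t_1$, the times in $[t-H,0]$ contribute at most $-1$ to $s(t)$, with equality at $t-H$. Hence
$$s(t)=\max\Big\{-1,\ \max_{0\le\tau\le t}\big[t-\tau-b(x(\tau))\big]\Big\}.$$
Each inner term grows at unit rate in $t$, which gives (i). In $s(t')$, the new terms with $\tau\in[t,t']$ are at most $t'-t$, which gives (ii). Finally, $s(t)\ge-b(x(t))$ gives (iii). ∎

The next lemma is a simple case of the Lasota–Yorke approximation [19].

**Lemma 2.** Let $\mathcal A$ be a closed subset of a metric space $\mathcal E$, and let $p:\mathcal A\to\mathbb U$ be continuous with $\|p\|\le M$. For each $\varepsilon>0$, there is a locally Lipschitz $\pi:\mathcal E\to\mathbb U$ with $\|\pi\|\le M$ and $\|\pi-p\|\le\varepsilon$ on $\mathcal A$.

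*Proof.* We may assume $\mathcal A\ne\varnothing$. Cover $p(\mathcal A)$ by finitely many open $\varepsilon$-balls with centers $u_i\in p(\mathcal A)$. The closed sets $\mathcal A_i:=\{a\in\mathcal A:\|p(a)-u_i\|\ge\varepsilon\}$ have empty intersection. Put $w_i:=\min\{1,\operatorname{dist}(\cdot,\mathcal A_i)\}$, with $w_i:=1$ if $\mathcal A_i$ is empty. Then $\sum_iw_i>0$ everywhere, and $\pi:=\sum_iw_iu_i/\sum_iw_i$ has the required properties. ∎

### B. Proof of Theorem 1

*Necessity.* A safe stabilizing controller $k$ satisfies (i). For (ii), extend $\xi\in\mathcal C_\Delta(\mathbb X_0)$ to $[-H,0]$ by the constant $\xi(-\Delta)$, and set $P(\xi,t):=k(x_t)$ along the closed-loop solution. This map is bounded and continuous, and it vanishes for $\xi=0$. By uniqueness, it reproduces the closed-loop solutions.

*Sufficiency.* Let $k_0$ have horizon $h$ and bound $\beta_0\in\mathcal{KL}$. Let $\|P\|\le M$, and let all planned solutions lie in the compact set $\mathbb K\subset\mathbb F$. Let $\Pi$ be the retraction onto $\mathbb X_0$, and put $R:=\max_{x\in\mathbb X_0}\|x\|$.

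**Step 1: Constants.** Choose $0<r_0<r_1$ such that $\mathbf B(r_1)\subset\mathbb X_0$, $k_0$ is Lipschitz on $\mathcal C_h(\mathbf B(r_1))$, and $\beta_0(r_0,0)\le r_1$. There is $L>0$ such that
$$\|f(\phi)+g(\phi)(c\,k_0(\phi)+w)\|\le L(\|\phi\|_h+\|w\|) \tag{A.1}$$
for $\|\phi\|_h\le r_1$, $c\in[0,1]$ and $w\in\mathbb R^m$. Make the following choices in order.

1. Take $T\ge h$ such that all planned solutions lie in $\mathbf B(r_0/4)$ for $t\ge T-h$.
2. Take $\nu\in(0,1]$ with $\nu L(r_1+M)\le r_0/2$, and $\omega>0$ with $4\omega e^{LT}\le r_0/2$.
3. Take $\delta\in(0,\omega]$ such that $\|P(\psi,t)\|\le\omega$ for $\|\psi\|_\Delta\le2\delta$ and $t\le T$. This is possible because $P$ is continuous and vanishes on the compact set $\{0\}\times[0,T]$.
4. Take $d\in(0,r_0/4]$ with $\mathbb K+\mathbf B(d)\subset\mathbb F$. Take $\varepsilon\in(0,\omega]$ such that changing the initial history and the input of any planned solution by at most $\varepsilon$ changes that solution by at most $d$ on $[0,T]$. Gronwall's inequality gives one $\varepsilon$ for all plans, because the plans are uniformly bounded and $f,g$ are Lipschitz on bounded sets.
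5. Take $\rho>0$ such that $\mathbb Y:=\mathbb X_0+\mathbf B(\rho)$ lies in $\mathbb F$ and in the domain of $\Pi$, and $\|\Pi(x)-x\|\le\varepsilon$ on $\mathbb Y$.
6. Take $T_0>0$ with $\beta_0(R,T_0)\le\delta$. Put $T_1:=T_0+T+h$ and $H:=2T_1+T+2$.

**Step 2: The controller.** Let $s$ be the clock of $(\mathbb X_0,\rho,H)$. For $\phi\in\mathcal C_H$ with $0\le s(\phi)\le T$, define $\hat\phi\in\mathcal C_\Delta$ by $\hat\phi(\theta):=\phi(\theta-s(\phi))$. The map $\phi\mapsto\hat\phi$ is continuous. Hence
$$\mathcal A:=\{\phi\in\mathcal C_H:\ 0\le s(\phi)\le T,\ \hat\phi\in\mathcal C_\Delta(\mathbb Y)\}$$
is closed, and $p(\phi):=P(\Pi\circ\hat\phi,s(\phi))$ is continuous on $\mathcal A$.

Take $\pi$ from Lemma 2 and define $k$ by (4)–(5). This map is locally Lipschitz, bounded on bounded sets, and $\mathbb U$-valued. It equals $k_0$ on $\mathcal C_H(\mathbb X_0)$, where $s=-1$. In particular, $k(0)=0$.

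**Step 3: Permanent return to $k_0$.** Suppose that a closed-loop solution lies in $\mathbb X_0$ on $[t_0-h,t_0]$ and uses $k_0$ on $[t_0,t_0+T_1]$. We claim that it uses $k_0$ for all $t\ge t_0$.

Let $y$ be its continuation under $k_0$. Then $\|y(t)\|\le\delta$ for $t\ge t_0+T_0$, so $\|y_t\|_{T+h}\le\delta$ and $\chi(y_t)=0$ for $t\ge t_0+T_1$. Thus $y$ also solves the closed loop under $k$, and uniqueness proves the claim.

**Step 4: Safety and convergence.** Fix $\xi\in\mathcal C_H(\mathbb X_0)$. By Lemma 1(iii), the solution stays in $\mathbb Y$, and hence continues, while $t\le H$ and $s(t)<0$.

Suppose first that $s(t)=-1$ on $[0,T_1]$. Step 3 applies with $t_0=0$. The solution lies in $\mathbb Y$ until time $T_1$ and in $\mathbf B(\delta)$ afterwards.

Otherwise, Lemma 1(i) shows that the clock first reaches zero at some $\sigma\le T_1+1$. The solution lies in $\mathbb Y$ up to time $\sigma$. By Lemma 1(ii), $s(t)=t-\sigma$ on $[\sigma,H]$ as long as the solution exists. Consequently, for $t\in[\sigma,\sigma+T]$, we have $x_t\in\mathcal A$ and
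$$\|\pi(x_t)-P(\Pi\circ x_\sigma,t-\sigma)\|\le\varepsilon. \tag{A.2}$$
There are two cases on this interval.

- If $\|x_\sigma\|_h\ge2\delta$, then $\|x_t\|_{T+h}\ge2\delta$, so $\chi(x_t)=1$. By (A.2) and choices 4 and 5, the solution stays within $d$ of the planned solution from $\Pi\circ x_\sigma$. It therefore lies in $\mathbb K+\mathbf B(d)$, and $\|x_{\sigma+T}\|_h\le r_0/2$.
- If $\|x_\sigma\|_h<2\delta$, then $\Pi\circ x_\sigma=x_\sigma$ on $[-\Delta,0]$. By (A.2) and choice 3, $\|\pi(x_t)\|\le2\omega$. Then (A.1) and Gronwall's inequality give $\|x_t\|_h\le(2\delta+2\omega)e^{LT}\le r_0/2$ on the whole interval.

Put $t_0:=\sigma+T+\nu$. In both cases, (A.1) and the choice of $\nu$ give $\|x_t\|_h\le r_0$ on $[\sigma+T,t_0]$. On $[t_0,H]$, the second factor of (5) vanishes. Since $t_0+T_1\le H$, Step 3 applies. From time $t_0$ on, the solution uses $k_0$ and stays in $\mathbf B(r_1)$.

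Thus every solution lies in the compact set $\mathbb Y\cup(\mathbb K+\mathbf B(d))\subset\mathbb F$. For $t\ge H$, it uses $k_0$ and satisfies $\|x(t)\|\le\beta_0(R,t-H)$.

**Step 5: Stability.** By Step 4, there is a continuous function $c(t)$ decreasing to zero that bounds the norms of all these solutions. If $\|\xi\|_H\le r_0$, the solution under $k_0$ never leaves $\mathbb X_0$, so it is also the solution under $k$. Definition 1 therefore holds with $\beta(v,t):=\beta_0(v,t)+v\,c(t)/r_0$. ∎

### C. Proof of Theorem 2

Necessity follows by projecting (6) onto the first block. For sufficiency, we verify the two conditions of Theorem 1.

On a polyhedron, a null-homotopic map is also null-homotopic relative to a base point [20, Sec. 4.A]. Apply this to a compact polyhedral neighborhood that retracts onto $\mathbb X_0$. We obtain a continuous map $G:\mathbb X_0\times[0,\infty)\to\mathbb F_1$ with
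$$G(x,0)=z_1,\qquad G(0,\cdot)=0,\qquad G(\cdot,t)=0\ \text{ for }t\ge1.$$
After fine piecewise linear interpolation in $t$, we may assume that $G$ is Lipschitz in $t$, uniformly in $x$.

We use the standard high-gain scaling. For $\lambda\ge1$ and a Lipschitz reference $q(t)$, put
$$y:=(z_1,\lambda^{-1}z_2,\dots,\lambda^{1-N}z_N),\qquad e:=y-(q,0,\dots,0),\qquad u:=-\lambda^N\sum_{i=1}^Nc_ie_i.$$
Choose the $c_i$ so that the associated block companion matrix $A$ is Hurwitz. Below, $c$ and $C$ denote positive constants independent of $\lambda$ and of the initial history. The triangular growth bound gives, almost everywhere,
$$\dot e=\lambda Ae+w,\qquad\|w(t)\|\le C(\|y_t\|_\Delta+\|\dot q(t)\|).$$
With $A^\top Q+QA=-I$ and $V:=e^\top Qe$, Young's inequality yields
$$\dot V\le-c\lambda V+C\lambda^{-1}\|w\|^2. \tag{A.3}$$

First take $q=0$. Then $\|w(t)\|^2\le C\sup_{[t-\Delta,t]}V$. Halanay's inequality [21] gives exponential decay whenever $\dot V\le-\gamma V+\eta\sup_{[t-\Delta,t]}V$ with $\gamma>\eta\ge0$. For large $\lambda$, the closed loop is therefore globally exponentially stable. This proves condition (i).

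Next take $q(t):=G(\xi(0),t)$ for $\xi\in\mathcal C_\Delta(\mathbb X_0)$, and put $E(t):=\max_{[0,t]}\|e\|$. We have $\|e(0)\|\le C/\lambda$ and $\|w(t)\|\le C(1+E(t))$. Integrating (A.3) gives
$$E(t)^2\le C\lambda^{-2}\big(1+E(t)^2\big).$$
For large $\lambda$, it follows that $E(t)\le C/\lambda$ for all $t$.

Fix $\lambda$ so large that the closed $C/\lambda$-neighborhood of the compact image of $G$ lies in $\mathbb F_1$. All solutions then remain in one compact subset of $\mathbb F$. They converge uniformly, because $q=0$ for $t\ge1$. The resulting input is bounded, is continuous in $(\xi,t)$, and vanishes for $\xi=0$. It is therefore a safe planner. ∎

### D. Proof of Theorem 3

If (i) holds, then (6) holds for every compact subset of $\mathbb F$. Hence $\mathbb F$ is path connected and all its homotopy groups vanish. Since $\mathbb F$ can be triangulated, it is contractible by Whitehead's theorem [20, Thm. 4.5].

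Now assume (ii). After cancelling $f$ and rescaling time, it suffices to design $\dot x=w(x_t)$ with horizon $3$.

**Step 1: A contraction.** Contractibility and smooth approximation give a smooth map $G_0:\mathbb F\times\mathbb R\to\mathbb F$ with $G_0(x,\tau)=x$ for $\tau\le1$, $G_0(x,\tau)=0$ for $\tau\ge2$, and $G_0(0,\cdot)=0$.

Choose $r>0$ so that $G_0(\mathbf B(2r)\times\mathbb R)$ lies in a ball contained in $\mathbb F$. Let $\zeta:\mathbb R^n\to[0,1]$ be smooth, zero on $\mathbf B(r)$ and one outside $\mathbf B(2r)$. The map $G:=(1-\zeta(x))x+\zeta(x)G_0$ takes values in $\mathbb F$ and satisfies:

- $G(x,\tau)=x$ if $\tau\le1$ or $\|x\|\le r$;
- $G(x,\tau)=G(x,2)\in\mathbf B(2r)$ for $\tau\ge2$.

Choose compact sets $\mathbb A_j$ exhausting $\mathbb F$, with $\mathbf B(2r)\subset\mathbb A_1$, and numbers $\rho_j>0$ such that
$$\mathbb Y_j:=\mathbb A_j+\mathbf B(\rho_j)\subset\mathbb F,\qquad G(\mathbb Y_j\times\mathbb R)\subset\operatorname{Int}\mathbb A_{j+1}.$$
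Put $\varepsilon_j:=2^{-j}/100$ and $\ell_j:=1/(10j)$. Take $\lambda_j\ge10$ with $e^{-\lambda_j\ell_j}\max_{x\in\mathbb Y_j}\|x\|<r$. Take a locally Lipschitz function $\Lambda$ on $\mathbb F$ with $\Lambda\ge\lambda_j$ outside $\mathbb A_{j-1}$ for every $j\ge1$, where $\mathbb A_0:=\varnothing$.

**Step 2: The controller.** Let $s_j$ be the clock of $(\mathbb A_j,\rho_j,1)$, and put $\tau_j:=s_j/\varepsilon_j$. Let $\zeta_j$ be smooth, compactly supported in $\mathbb F$, and equal to one on $\mathbb Y_j$. When $1\le\tau_j(\phi)\le2$, define
$$p_j:=\frac1{\varepsilon_j}\int_{-s_j}^{\varepsilon_j-s_j}\phi(\theta)\,d\theta,\qquad v_j:=\frac{\zeta_j(p_j)}{\varepsilon_j}\,\partial_\tau G(p_j,\tau_j).$$
Set $v_j:=0$ for other values of $\tau_j$, and also when $p_j\notin\mathbb F$. Since $\partial_\tau G$ vanishes at $\tau=1$ and $\tau=2$, the functional $v_j$ is bounded and locally Lipschitz. Define
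$$a_j:=\operatorname{sat}(\tau_j(\phi)+1),\qquad c_j:=\operatorname{sat}\Big(-1-\max_{\theta\in[-1,-4\varepsilon_j]}\tau_j(\phi_\theta)\Big),$$
$$w_0:=-\phi(0)\max_{\theta\in[-3,0]}\Lambda(\phi(\theta)),$$
$$w_j:=(1-a_j)w_{j-1}+a_j\big[(1-c_j)w_0+c_jv_j\big].$$

If $\phi([-1,0])\subset\mathbb A_{j+1}$, then $a_i=0$ for all $i>j$. Hence $w:=\lim_jw_j$ is well defined and locally Lipschitz on $\mathcal C_3(\mathbb F)$. It is bounded on histories in any compact subset of $\mathbb F$, so solutions continue while they remain in such a subset.

Call level $i$ *active* when $a_ic_i>0$. By induction, $w$ is a convex combination of $w_0$ and the $v_i$ of the active levels. If level $i$ is active at time $t$, then $\tau_i(x_t)>-1$, so $c_i=0$ on $[t+4\varepsilon_i,t+1]$. This gives the following fact for every initial history:

(∗) In any time interval of length one, the active times of level $i$ lie in an interval of length $4\varepsilon_i$.

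**Step 3: Reaching $\mathbf B(r)$.** Given $\xi$, let $j$ be the least index with $\xi([-2,0])\subset\mathbb A_j$. Then Lemma 1 applies to $s_j$. By minimality of $j$, the gain in $w_0$ is at least $\lambda_j$ for $t\in[0,1]$.

*Case 1: $s_j$ first reaches zero at some $\sigma\le1/2$.* The solution lies in $\mathbb Y_j$ on $[0,\sigma]$. By Lemma 1(i) and the choice of $j$, we have $\tau_j(x_t)\le-2$ for $-1\le t\le\sigma-2\varepsilon_j$. Thus $a_j=c_j=1$ on $[\sigma,\sigma+2\varepsilon_j]$, and $w=v_j$ there as long as the state remains in $\mathbb A_{j+1}$.

The state is constant on $[\sigma,\sigma+\varepsilon_j]$, so $p_j=x(\sigma)$ on $[\sigma+\varepsilon_j,\sigma+2\varepsilon_j]$. It follows that
$$x(t)=G\big(x(\sigma),(t-\sigma)/\varepsilon_j\big),\qquad t\in[\sigma,\sigma+2\varepsilon_j].$$
This path stays in $\operatorname{Int}\mathbb A_{j+1}$ and ends in $\mathbf B(2r)$.

On $[\sigma+2\varepsilon_j,1]$, we have $a_j=1$ and $v_j=0$, so $w=(1-c_j)w_0$. Moreover, $c_j=0$ on $[\sigma+4\varepsilon_j,1]$. Since $\sigma+4\varepsilon_j\le0.52$ and the gain is at least $10$, we get $\|x(t)\|<r$ on $[0.7,1]$. Put $t^*:=1$.

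*Case 2: $s_j<0$ on $[0,1/2]$.* The solution lies in $\mathbb Y_j$ on this interval, and only levels $i\le j$ can be active. We seek $t^*\in[0.1,0.4]$ such that each such level is inactive on $[t^*-\ell_j,t^*+2\varepsilon_i]$. By (∗), the excluded values of $t^*$ have measure at most
$$\sum_{i\le j}(6\varepsilon_i+\ell_j)\le0.16<0.3.$$
So a suitable $t^*$ exists. On $[t^*-\ell_j,t^*]$ we have $w=w_0$, and the choice of $\lambda_j$ gives $\|x(t^*)\|<r$.

**Step 4: Convergence and stability.** Suppose that $\|x\|\le r$ on $[t^*,t]$ and that level $i$ is active at time $t$. Then $i\le j$, because the state has not left $\mathbb A_{j+1}$ since time $-2$.

In both cases of Step 3, $\|x\|\le r$ on $[t-2\varepsilon_i,t]$. Whenever $p_i$ is defined, it averages the state over part of this interval, so $\|p_i\|\le r$. Therefore $v_i=0$.

It follows that $\dot x=-\kappa(t)x$ with $\kappa(t)\ge0$, and the state remains in $\mathbf B(r)$ for all $t\ge t^*$. By (∗), $\kappa\ge10$ outside a set of measure at most $0.04$ in each unit interval. The convergence is therefore uniform.

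If $\mathbb X_0$ is compact, then $\mathbb X_0\subset\mathbb A_J$ for some $J$, and all its solutions stay in $\mathbb A_{J+1}$. If $\|\xi\|_3\le r$, no level is ever active and $\|x(t)\|\le e^{-10t}\|\xi\|_3$. A $\mathcal{KL}$ bound follows as in Step 5 of Appendix B. ∎

### E. Proof of Theorem 4

Apply Definition 2 to the constant history at $x\in\mathbb S\setminus\{0\}$. By (2), there is a vector $v_x$ with $\nabla V(x)^\top v_x<0$, and with $\nabla B(x)^\top v_x<0$ if $B(x)=0$. Choose a neighborhood of $x$ on which $\nabla V^\top v_x<0$, and on which either $B<0$ or $\nabla B^\top v_x<0$.

A partition of unity combines these vectors, and the zero vector outside $\mathbb S$, into a smooth vector field $F$ on $\mathbb R^n\setminus\{0\}$. It satisfies $\nabla V^\top F<0$ on $\mathbb S\setminus\{0\}$, and $\nabla B^\top F<0$ at every nonzero point with $B=0$. After multiplication by a positive function that decays fast enough at the origin, $F$ extends smoothly with $F(0)=0$.

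The set $\mathbb S$ is forward invariant for $F$. Since $V$ is positive definite and proper, the origin is asymptotically stable and attracts all of $\mathbb S$. The domain of attraction of the origin for $F$ restricted to $\mathbb F$ thus contains $\mathbb X_0$. By Wilson's theorem, it is diffeomorphic to $\mathbb R^n$. ∎
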